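# Policy-Aware Critics and Additive Corruption Guarantees for Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for reinforcement learning with a general class of value functions usually test candidates by their squared Bellman error. If rewards and transitions are corrupted by a total amount $C$, such tests lead to regret of order $\sqrt{CT}$ over $T$ episodes. Wei, Dann and Zimmert (2022) asked whether $\sqrt T+C$ is attainable for problems of low Bellman-eluder dimension.

We show that it is, by adapting the game between a model player and an error-seeking policy player that Dann, Mansour and Mohri (2026) proposed for simulator learning. For dimension $d$, horizon $H$ and $N$ candidate functions per step, we prove: (1) regret $\tilde O(H^{3/2}\sqrt{d(d+\log N)T}+H\sqrt d\,C)$, with $C$ unknown and without Bellman completeness; (2) under completeness, regret $\tilde O(H\sqrt{dT\log N}+Hd\theta)$ against a stronger adversary, whose known budget $\theta$ is charged only along the policies played; and (3) regret $\tilde O(H^{3/2}p\sqrt T+H\sqrt p\,C)$ for $p$-dimensional linear MDPs. The coefficients $\sqrt d$ and $d$ are optimal up to logarithmic factors.

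## 1 Introduction

Reinforcement learning in large state spaces relies on function approximation. The Bellman-eluder dimension of Jin, Liu and Miryoosefi (2021) identifies a broad family of problems in which this is statistically possible. Their algorithm, GOLF, has $\sqrt T$ regret when this dimension is small and the function class is closed under Bellman backups.

That guarantee assumes every episode comes from the same environment. Faulty sensors or a deliberate attack can alter rewards and transitions, and a short burst of bad data can make the learner discard the correct value function permanently. Ideally, corruption of total size $C$ would add only a multiple of $C$ to the regret.

The direct repair is to widen GOLF's squared-error confidence sets. Regret is linear in the Bellman error, so the analysis takes a square root of the width, and the corruption ends up multiplied by $T$. Wei et al. (2022) obtained $\tilde O(\sqrt{(1+C)T})$ this way and left the additive bound as an open problem. The difference is large: at $C=\sqrt T$, the two rates are $T^{3/4}$ and $T^{1/2}$.

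Later additive bounds weight each observation by the uncertainty at its state-action pair (He et al., 2022; Ye et al., 2023). They need a complexity measure defined at individual pairs. The Bellman-eluder dimension can be small when only the *average* errors along policies have structure.

Dann et al. (2026) met a similar square root in simulator learning. They propose to judge a model by its error under the worst policy, and they bound that error by the value of an *Error-MDP*, whose reward is the one-step error. They estimate the error with a critic whose payoff is linear in it, which avoids the square root. We carry these ideas over to value functions. Our main algorithm repeatedly solves an empirical version of

$$
\max_{f\in\mathcal F}\Big\{v(f)-\lambda\max_{\pi\in\text{list}}\max_h|e_h(\pi,f)|\Big\}. \tag{1}
$$

Here $v(f)$ is the value that $f$ predicts, $e_h(\pi,f)$ is its average Bellman error under $\pi$, and the list holds the policies used to test earlier candidates. Our contributions are the following.

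- **Clipped Critics:** Testing against critics clipped at every scale preserves the leading term of GOLF and makes a known corruption budget additive (Theorem 3).

- **An Optimal Price for Unknown Corruption:** Objective (1), combined with a dyadic schedule for collecting its data again, has corruption term $O(H\sqrt d\,C\log T)$. It needs neither $C$ nor completeness (Theorem 4). This answers the question of Wei et al.

- **Minimax Rates for Linear Models:** For linear MDPs and two related classes, the resulting regret is optimal in the dimension, $T$ and $C$ simultaneously, up to logarithms (Section 6).

**Related Work.** Additive bounds are known for tabular and linear MDPs (Wei et al., 2022). They are also known under a pointwise eluder condition, with a coefficient linear in the dimension (Ye et al., 2023). For linear bandits, Liu et al. (2024) showed that the optimal coefficient is either the dimension or its square root, depending on how the adversary is charged. We establish both rates for low Bellman-eluder dimension. Appendix A gives more detail and credits the techniques we use.

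**Paper Organization.** Section 2 fixes notation, and Section 3 defines the corruption measures. Section 4 treats a known budget. Section 5 presents the main algorithm, and Section 6 gives applications and lower bounds. Proofs are in the appendices.

## 2 Setup and Notation

The true environment $M$ is an episodic MDP with horizon $H$, a fixed initial state $s_1$, and rewards in $[0,1/H]$. We write $V(\pi)$ for the value of a policy, $V^*$ for the optimal value, $Q^*$ for the optimal action-value function, and $\mathcal T_h$ for the Bellman optimality operator at step $h$. The learner plays $\pi_1,\dots,\pi_T$, where $T\ge2$, and

$$\mathrm{Regret}_t=\sum_{i\le t}\big(V^*-V(\pi_i)\big).$$

The learner has a finite class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$ with $f_h:\mathcal S\times\mathcal A\to[0,1]$. Set $f_{H+1}=0$, $\mathcal F_h=\{f_h:f\in\mathcal F\}$ and $N=\max_h|\mathcal F_h|$. Let $\pi_f$ be the greedy policy of $f$, and let $v(f)=\max_af_1(s_1,a)$.

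The observed residual, the Bellman error and the average Bellman error are

$$
y_h(f)=f_h(s_h,a_h)-r_h-\max_af_{h+1}(s_{h+1},a),\qquad
\xi_h(f)=f_h-\mathcal T_hf_{h+1},\qquad
e_h(\pi,f)=\mathbb E_{M,\pi}[y_h(f)].
$$

All three take values in $[-2,1]$, and $e_h(\pi,f)$ is the mean of $\xi_h(f)(s_h,a_h)$ under $\pi$. Telescoping gives

$$
v(f)-V(\pi_f)=\sum_{h=1}^He_h(\pi_f,f). \tag{2}
$$

So if $f$ overstates the value of its greedy policy, that policy exposes the error.

The class is *$\zeta$-realizable* if some $f^*\in\mathcal F$ has $\max_h\|f_h^*-Q^*_h\|_\infty\le\zeta$. It is *complete* if $\mathcal T_hf_{h+1}\in\mathcal F_h$ for all $f$ and $h$.

**Definition 1 (Bellman-Eluder Dimension; Jin et al., 2021).** Let $\mathcal P_h$ be a family of distributions on $\mathcal S\times\mathcal A$ for each $h$. The dimension is the largest $m$ for which there are a step $h$, a scale $\sigma\ge1/\sqrt T$, distributions $\mu_1,\dots,\mu_m\in\mathcal P_h$ and functions $f^1,\dots,f^m\in\mathcal F$ such that

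$$
\sum_{j<k}\big(\mathbb E_{\mu_j}\xi_h(f^k)\big)^2\le\sigma^2
\quad\text{and}\quad
\big|\mathbb E_{\mu_k}\xi_h(f^k)\big|>\sigma
\qquad\text{for all }k\le m. \tag{3}
$$

We write $d_{\rm pol}$ when $\mathcal P_h$ consists of the laws of $(s_h,a_h)$ in $M$ under the policies $\pi_f$. We write $d_{\rm pt}$ when it consists of point masses.

## 3 What Should an Adversary Be Charged? Measures of Corruption

Before episode $t$, an adversary who knows the algorithm and the whole past chooses an environment $M_t$. The learner then draws $\pi_t$ with fresh randomness and observes a trajectory of $\pi_t$ in $M_t$. The environment $M_t$ starts at $s_1$ and has rewards in $[0,1/H]$. It need not be Markov, and it may react to the actions taken during the episode.

At step $h$, compare the law that $M_t$ uses at the current history with the law that $M$ uses at $(s_h,a_h)$. Let $\kappa_{t,h}$ be the absolute difference of their mean rewards plus the total variation distance between their next-state distributions. Treating this error as a reward gives the Error-MDP value

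$$\mathrm{err}_t(\pi)=\mathbb E_{M_t,\pi}\Big[\sum_{h=1}^H\kappa_{t,h}\Big].$$

It leads to two measures of corruption:

$$
C=\sum_{t=1}^Tc_t\quad\text{with}\quad c_t=\sup_\pi\mathrm{err}_t(\pi),
\qquad\qquad
C_t^{\rm on}=\sum_{i\le t}\mathrm{err}_i(\pi_i).
$$

For bandits, these are the weak and strong measures of Liu et al. (2024). Wei et al. (2022) consider Markov environments and charge $C^{\rm unif}=\sum_tH\sup_{h,s,a}\kappa_{t,h}$. Since $C_T^{\rm on}\le C\le C^{\rm unif}$, our upper bounds also hold for their measure.

The following simulation lemma is all we need to know about corruption.

**Lemma 2 (Error-MDP Bound).** *For every Markov policy $\pi$, step $h$ and $f\in\mathcal F$:*

*(a) the laws of $(s_h,a_h)$ in $M_t$ and $M$ are within total variation distance $\mathrm{err}_t(\pi)$;*

*(b) the values of $\pi$ in $M_t$ and $M$ differ by at most $\mathrm{err}_t(\pi)$;*

*(c) $|\mathbb E_{M_t,\pi}[y_h(f)]-e_h(\pi,f)|\le3\,\mathrm{err}_t(\pi)$.*

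## 4 Game Formulation using Clipped Critics

Suppose first that the learner knows a budget $\theta$ for $C^{\rm on}_T$. A squared-error test amounts to correlating the residual $y_h(f)$ with a critic $f_h-g$, where $g\in\mathcal F_h$. Corruption can move this correlation by about $\theta$, even when the errors of interest are tiny. A critic clipped to $[-\tau,\tau]$ is moved by only $\tau\theta$, and it still detects errors of size $\tau$.

Let $\Lambda=\lceil\log_2T\rceil$ and $\beta=\ln(4THN^3(\Lambda+1)/\delta)$. Write $x_{i,h}$ and $y_{i,h}(f)$ for the state-action pair and the residual at step $h$ of episode $i$.

**Algorithm 1: Clipped-Critic Optimism**

For $t=1,\dots,T$:

1. **Critic step.** Keep $f\in\mathcal F$ if, for all $h$, all $g\in\mathcal F_h$ and all $\tau\in\{1,\frac12,\dots,2^{-\Lambda}\}$, the critic $D=\mathrm{clip}_{[-\tau,\tau]}(f_h-g)$ satisfies
$$\sum_{i<t}\Big(D(x_{i,h})\,y_{i,h}(f)-\tfrac14D(x_{i,h})^2\Big)\le21\beta+\tau\theta .$$
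2. **Model step.** Let $f^t$ maximize $v(f)$ over the functions kept. If none is kept, choose $f^t$ arbitrarily.
3. **Policy step.** Play $\pi_t=\pi_{f^t}$.

**Theorem 3 (Guarantee for a Known Budget).** *Assume that $Q^*\in\mathcal F$ and that $\mathcal F$ is complete. Let $d=\max\{1,\min\{d_{\rm pol},d_{\rm pt}\}\}$. With probability at least $1-\delta$, for every $t\le T$ with $C_t^{\rm on}\le\theta$, Algorithm 1 satisfies*

$$\mathrm{Regret}_t=O\big(H\sqrt{d\beta t}+Hd\,\theta\log T\big).$$

The first term is the bound for GOLF without corruption. The algorithm is deterministic, so the guarantee holds even if the adversary is shown $\pi_t$. The proof also applies when an arbitrary initial state is revealed before each episode, provided the family defining $d_{\rm pol}$ includes all initial states.

**Removing the budget by model selection.** Wei et al. (2022, Section 3) give the following reduction. Suppose that an algorithm, given $\theta$, has with high probability regret at most $\sqrt{\beta_1t}+\beta_2\theta+\beta_3$ for as long as the corruption is at most $\theta$. Then their meta-algorithm, given $\beta_1,\beta_2,\beta_3$ but no budget, has regret $\tilde O(\sqrt{\beta_1T}+\beta_2(C^{\rm unif}+H)+\beta_3)$.

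Their hypothesis concerns realized rewards. By Lemma 2(b) and Azuma's inequality, this adds only $2\theta+O(\sqrt{\beta t})$ to Theorem 3. We therefore obtain $\tilde O(H\sqrt{d\beta T}+Hd(C^{\rm unif}+H))$ for unknown corruption. The next section lowers the coefficient to $\sqrt d$ and does not use this reduction.

## 5 Active Data Selection for Improved Corruption Guarantees

The factor $d$ in Theorem 3 comes from timing. The learner discovers informative policies one after another, and the adversary could spend its entire budget on any one of them. Each policy must therefore be tested for long enough to outlast that budget.

If several policies are instead drawn at random over the same period, each estimate is biased only by the average corruption in that period. But the policies are not known in advance, and testing the whole list again after every discovery would multiply the sample cost by its length. We retest dyadic blocks of the list, which costs only a logarithmic factor.

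### 5.1 Policy-indexed critics

The algorithm runs in epochs of $K$ rounds. Round $j$ adds a policy $\pi^j$ to the list, together with a scale $\sigma_j$. The algorithm stores estimates $\hat e_{j,h}(f)$ of $e_h(\pi^j,f)$, whose sampling noise is proportional to $\sigma_j$.

In round $i$, a critic is a signed combination $w\in\mathbb R^{i-1}$ of at most $d$ earlier policies. With $\|w\|_\sigma=(\sum_j\sigma_j^2w_j^2)^{1/2}$, define

$$
\rho_i(f)=\max_h\ \max_{\|w\|_0\le d,\ \|w\|_1\le1}\Big\{\sum_{j<i}w_j\,\hat e_{j,h}(f)-\tfrac14\|w\|_\sigma\Big\}. \tag{4}
$$

This is the inner maximum of (1), less an allowance for noise. Taking $w=0$ shows that $\rho_i\ge0$, and we set $\rho_1=0$. No candidate is ever eliminated. Corruption only lowers the score of $f^*$ by a proportional amount, which is why $C$ need not be known.

### 5.2 Iterative critic-guided exploration and its guarantee

Given an integer $d\ge\max\{1,d_{\rm pol}\}$, let $K$ be the least power of two with $K\ge4Hd\Lambda$. Set

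$$\iota=\ln\big(N^2(5K)^{d+2}/\delta\big),\qquad n_0=\lceil1024\,\iota\rceil,\qquad\lambda=44H\sqrt d.$$

Let $B_i=\{i-m+1,\dots,i\}$, where $m$ is the largest power of two dividing $i$.

**Algorithm 2: Policy-Aware Optimism with Dyadic Replay**

Start with an arbitrary fallback policy $\bar\pi$. For epochs $L=1,2,\dots$:

1. Set $\Delta=2^{-L}$ and $n=n_04^L$. Discard the list and all estimates.
2. For rounds $i=1,\dots,K$:
   - **Model step.** Choose $f^i\in\arg\max_f\{v(f)-\lambda\rho_i(f)\}$, and set $\pi^i=\pi_{f^i}$.
   - **Test step.** For $\sigma=1,\frac12,\dots,\Delta$, run $n$ episodes. Each one draws $\pi^i$ with probability $q=(\Delta/\sigma)^2$ and otherwise plays $\bar\pi$. Let $R$ be the total reward of the episodes that drew $\pi^i$, and set $\hat u=v(f^i)-R/(nq)$. Stop once $\hat u>4H\sigma$ or $\sigma=\Delta$, and record $\sigma_i=\sigma$ and $q_i=q$.
   - **Replay step.** Run $n|B_i|$ new episodes. Each one draws $j\in B_i$ with probability $q_j/|B_i|$ and plays $\pi^j$. With the remaining probability it plays $\bar\pi$. For all $j\in B_i$, $h$ and $f$, overwrite
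   $$\hat e_{j,h}(f)=\frac1{nq_j}\sum_{t\text{ in this replay that drew }j}y_{t,h}(f).$$
3. Replace $\bar\pi$ by the uniform mixture of the $K/2$ policies $\pi^i$ with the smallest $\sigma_i$.

**Theorem 4 (Guarantee for Unknown Corruption).** *Assume that $\mathcal F$ is $\zeta$-realizable. With probability at least $1-\delta$, Algorithm 2, which is given neither $C$ nor $\zeta$, satisfies*

$$
\mathrm{Regret}_T=O\Big(H^{3/2}\sqrt{d\,\iota\,T}\,\log^{3/2}T+H\sqrt d\,(C+\zeta T)\log T\Big),
$$

*where $\iota=\tilde O(d+\log(N/\delta))$.*

The replay schedule balances the cost of an attack against its effect. Biasing the estimates for a block $B$ by $\epsilon$ costs the adversary about $n|B|\epsilon$, and those estimates are used for at most $|B|$ rounds. Small blocks are cheap to corrupt but are soon replaced.

When $\log N\ge d$, the leading term matches that of GOLF up to $\sqrt H$ and logarithms, although completeness is not assumed.

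## 6 Applications

### 6.1 Linear models

Call a product class $\mathcal F^\circ=\prod_h\mathcal F^\circ_h$ containing $Q^*$ *$p$-dimensional* if two conditions hold:

- $e_h(\pi_g,f)=\langle X_h(g),W_h(f)\rangle$ for all $f,g\in\mathcal F^\circ$, with vectors in $\mathbb R^p$ of norm polynomial in $p,H,T$;
- each $\mathcal F_h^\circ$ contains a $1/T$-net in sup norm whose log-cardinality is $\tilde O(p)$.

Under the usual norm bounds, this covers linear MDPs (Jin et al., 2020), linear Bellman-complete models (Zanette et al., 2020), and models in which both $Q^*$ and $V^*$ are linear (Du et al., 2021). The last class need not be complete.

**Corollary 5 (Linear Models).** *For a $p$-dimensional class, regret $\tilde O(H^{3/2}p\sqrt T+H\sqrt p\,C)$ is attainable with high probability, without knowledge of $C$.*

*Proof.* Let $\mathcal F$ be the product of the nets, so that $\zeta=1/T$ and $\log N=\tilde O(p)$. Jin et al. (2021, Proposition 11) show that a factorization with $\|X_h\|\,\|W_h\|\le G$ implies $d_{\rm pol}=O(1+p\log(1+G\sqrt T))$. Now apply Theorem 4. ∎

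### 6.2 Optimality

Linear bandits are the case $H=1$. In dimension $p$, regret $\Omega(p\sqrt T)$ is unavoidable for large $T$ (Dani et al., 2008). Regret $\Omega(p\theta)$ is unavoidable for $T\ge p\theta$ under a known on-policy budget $\theta$ (Bogunovic et al., 2021), which matches the coefficient in Theorem 3.

For the measure $C$, the matching bound comes from a known construction (Du et al., 2020; Lattimore et al., 2020; Liu et al., 2024). We record it in our notation.

**Proposition 6 (Lower Bound).** *Let $p\ge32\ln(2T)$ and $m\le T$. There is a class with $H=1$, $N=2T$ and $d_{\rm pol}=O(p\log T)$ on which every algorithm has expected regret at least $m/8$ in some realizable instance with $C\le m\sqrt{2\ln(2T)/p}$.*

Take $m=T$ to be a large power of $p$. Then any bound of the form $\mathrm{poly}(d,\log N)\sqrt T+\alpha C$ needs $\alpha=\tilde\Omega(\sqrt d)$. So the coefficient in Theorem 4 is optimal in $d$, and Corollary 5 is optimal in $p$, $T$ and $C$, up to logarithms.

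## 7 Conclusion

Low Bellman-eluder dimension suffices for regret that is additive in the corruption. Up to logarithms and the horizon, the price of a unit of corruption is $\sqrt d$ when the adversary pays for the worst policy, and $d$ when it pays only for the policy played. Both results use critics whose payoff is linear in the error. Appendix D lists what remains open.

## Appendix A Extended Discussion of Related Work

**Corrupted MDPs.** Lykouris et al. (2021) introduced episodic learning with corrupted transitions. The tabular bounds were improved by Chen et al. (2021), Wu et al. (2021), Wei et al. (2022) and Jin et al. (2023). The closest results with general function classes are the robust version of GOLF in Wei et al. (2022) and the uncertainty-weighted methods of Ye et al. (2023, 2024). The latter are tuned to a corruption budget and use pointwise complexity measures.

**Average Bellman errors.** Testing candidates on a growing list of greedy policies is the idea of OLIVE (Jiang et al., 2017). Its robust version already loses a factor $\sqrt d$ under misspecification that is uniform over time. Our difficulty is corruption concentrated in time. Dong et al. (2020) obtain $\sqrt T$ regret by choosing the precision of each test adaptively, as our test step does. Maximizing predicted value minus a loss appears in Liu et al. (2023).

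**Robust sampling and estimation.** Restarting estimates in each epoch and sampling at rates inverse to squared gaps come from Gupta et al. (2019). Liu et al. (2024) spread corruption over a known design by drawing from it at random. Our block schedule is the logarithmic method of Bentley and Saxe (1980), applied to data collection. Clipping goes back to Huber (1964), and Amortila et al. (2024) use critics filtered by disagreement against misspecification. Lemma 7 adapts the counting argument of Russo and Van Roy (2013).

## Appendix B Analysis of the Game with Clipped Critics

We write $\mathbb E_t$ for expectation given the past and $M_t$. We use Freedman's inequality in the following form (Beygelzimer et al., 2011). If $Y_t$ is a finite adapted sequence with $Y_t-\mathbb E_tY_t\le1/\eta$, then for any $z>0$, with probability at least $1-e^{-z}$,

$$
\sum_t(Y_t-\mathbb E_tY_t)\le\eta\sum_t\mathbb E_tY_t^2+z/\eta. \tag{5}
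$$

Let $\psi_\tau$ be the Huber function, equal to $z^2/2$ for $|z|\le\tau$ and to $\tau|z|-\tau^2/2$ otherwise. It is convex. It is at least $\frac12\min\{z^2,\tau^2\}$ everywhere, and at most $\tau$ on $[-1,1]$.

### B.1 Proof of Theorem 3

**Concentration.** Fix $t,h,f,g,\tau$, and write $\xi=\xi_h(f)$. By completeness, $|\xi|\le1$. Let $Z_i$ be the $i$-th summand in the critic step. Then $|Z_i|\le\frac94|D(x_{i,h})|\le\frac94$.

Apply (5) to $\pm Z_i$ with $\eta=1/21$, and to $\psi_\tau(\xi(x_{i,h}))$ with $\eta=1$. This gives

$$
\Big|\sum_{i<t}(Z_i-\mathbb E_iZ_i)\Big|\le\frac14\sum_{i<t}\mathbb E_iD^2+21\beta,
\qquad
\sum_{i<t}\psi_\tau(\xi(x_{i,h}))\le2\sum_{i<t}\mathbb E_i\psi_\tau(\xi)+\beta, \tag{6}
$$

where functions under $\mathbb E_i$ are evaluated at $x_{i,h}$. These statements depend on $f$ only through $(f_h,f_{h+1})$. By a union bound, they all hold with probability at least $1-3\delta/4$.

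Given the history up to and including $a_h$, the mean of $y_{i,h}(f)$ is within $\kappa_{i,h}$ of $\xi(x_{i,h})$. Hence

$$
\big|\mathbb E_iZ_i-\mathbb E_i[D\xi-D^2/4]\big|\le\tau\,\mathrm{err}_i(\pi_i). \tag{7}
$$

**The functions kept.** Suppose that $C_t^{\rm on}\le\theta$. For $f=Q^*$ we have $\xi=0$, so (6) and (7) give $\sum_{i<t}Z_i\le21\beta+\tau\theta$. Thus $Q^*$ is kept, and $v(f^t)\ge V^*$.

For $f=f^t$, choose $g=\mathcal T_hf_{h+1}$. Then $D$ is the clipped version of $\xi$, and $D\xi-D^2/2=\psi_\tau(\xi)$. Since $f^t$ is kept, (6) and (7) give

$$\sum_{i<t}\mathbb E_i\psi_\tau(\xi)\le42\beta+2\tau\theta.$$

If $d_{\rm pol}\le d_{\rm pt}$, set $z_{i,t}=e_h(\pi_i,f^t)$. By Lemma 2(a), replacing each $M_i$ by $M$ increases the last sum by at most $\tau\theta$. Jensen's inequality then moves the expectation inside $\psi_\tau$. If $d_{\rm pol}>d_{\rm pt}$, set $z_{i,t}=\xi_h(f^t)(x_{i,h})$ and use the second part of (6). In both cases,

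$$
\sum_{i<t}\psi_\tau(z_{i,t})\le85\beta+4\tau\theta .
$$

These conclusions also hold at every time before $t$.

**Summing over scales.** Let $\tau_0=\sqrt{d\beta/t}\ge1/\sqrt T$. If $\tau_0\ge1$, the theorem is trivial, so assume $\tau_0<1$. Every $|z_{k,k}|>2\tau_0$ lies in $(\tau,2\tau]$ for some dyadic $\tau\in(\tau_0,1]$. By Lemma 7 below,

$$
\sum_{k\le t}|z_{k,k}|\le2\tau_0t+\sum_{\text{dyadic }\tau\in(\tau_0,1]}2d\Big(\tau+\frac{170\beta}\tau+8\theta\Big)=O\big(\sqrt{d\beta t}+d\theta\log T\big).
$$

In the first case, this bounds $\sum_{k\le t}e_h(\pi_k,f^k)$ directly. In the second case, that sum exceeds $\sum_{k\le t}z_{k,k}$ by at most $2\theta+O(\sqrt{\beta t})$, by Lemma 2(a) and Azuma's inequality. The Azuma bounds hold for all $t$ and $h$ with probability at least $1-\delta/4$.

Finally, optimism and (2) give $\mathrm{Regret}_t\le\sum_h\sum_{k\le t}e_h(\pi_k,f^k)$. ∎

### B.2 Auxiliary lemmas

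**Lemma 7 (Counting Large Errors).** *Let $z_{i,k}=\mathbb E_{\mu_i}\xi_h(f^k)$, where the $\mu_i$ come from a family of dimension at most $d$. Let $\tau\ge1/\sqrt T$, and suppose that $\sum_{i<k}\psi_\tau(z_{i,k})\le U$ for every $k$. Then at most $d(1+2U/\tau^2)$ indices have $|z_{k,k}|>\tau$.*

*Proof.* Process these indices in order. Put each index $k$ into the first bucket $J$, possibly empty, with $\sum_{i\in J}z_{i,k}^2\le\tau^2$. A bucket that refuses $k$ has

$$\sum_{i\in J}\psi_\tau(z_{i,k})\ge\frac12\sum_{i\in J}\min\{z_{i,k}^2,\tau^2\}\ge\frac{\tau^2}2.$$

So at most $2U/\tau^2$ buckets refuse any index, and at most $1+2U/\tau^2$ buckets are used. Each bucket satisfies (3), so it has at most $d$ elements. ∎

*Proof of Lemma 2.* For $\phi:\mathcal S\times\mathcal A\to[0,1]$ and $k\le h$, let $U_k(s)\in[0,1]$ be the mean of $\phi(s_h,a_h)$ when $\pi$ is run in $M$ from state $s$ at step $k$. Under $M_t$, the conditional mean of $U_{k+1}(s_{k+1})-U_k(s_k)$ is bounded in absolute value by that of $\kappa_{t,k}$. Summing over $k<h$ bounds the distance in (a) by $\mathbb E_{M_t,\pi}\sum_{k<h}\kappa_{t,k}$.

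For (b), apply the same argument to $r_k+V^\pi_{k+1}(s_{k+1})-V^\pi_k(s_k)$, where $V_k^\pi\in[0,1]$ is the value function of $\pi$ in $M$.

For (c), replacing $y_h(f)$ by $\xi_h(f)(s_h,a_h)$ changes the mean under $M_t$ by at most $\mathbb E\kappa_{t,h}$. The range of $\xi_h(f)$ has length at most 3, so passing from $M_t$ to $M$ costs at most $3\,\mathbb E\sum_{k<h}\kappa_{t,k}$. ∎

## Appendix C Analysis of Active Data Selection

If $T<n_0K$, then $\mathrm{Regret}_T\le T\le\sqrt{n_0KT}$ and Theorem 4 holds. Assume from now on that $T\ge n_0K$.

Let $L^*$ be the last epoch begun by time $T$. For the analysis, complete it with uncorrupted episodes, which can only increase the regret. A completed epoch $L$ contains at least $n_0K4^L$ episodes, so

$$
n_0K4^{L^*}\le4T. \tag{8}
$$

Since $K\ge4$, every epoch has $\Delta\ge1/\sqrt T$ and $L\le\Lambda$.

**Blocks.** Fix an epoch. Define $\mathcal D_0=\emptyset$ and $\mathcal D_i=\{B_i\}\cup\mathcal D_{i-|B_i|}$. The blocks in $\mathcal D_i$ partition $\{1,\dots,i\}$ according to the binary expansion of $i$. The estimates stored after round $i$ come from the replays of exactly these blocks.

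A block $B_k$ belongs to $\mathcal D_i$ only for $k\le i<k+|B_k|$. Each index lies in at most $1+\log_2K$ blocks. With $\Gamma=\Lambda+2+\log_2K=O(\log T)$, the epoch therefore has at most $\Gamma nK$ episodes.

**Corruption in a round.** Let $C_L$ be the sum of $c_t$ over the epoch, and let $\epsilon_B$ be the average of $c_t$ over the replay of $B$. Define

$$
a_i=\frac1n\sum_{t\text{ in the tests of round }i}c_t,\qquad
\epsilon_i=\max_{B\in\mathcal D_{i-1}}\epsilon_B,\qquad
b_i=2\zeta+3\epsilon_i,\qquad
\omega_i=a_i+12\sqrt d\,b_i,
$$

with $\epsilon_1=0$. Each block $B$ is used in at most $|B|$ rounds, so $\sum_i\epsilon_i\le\sum_B|B|\epsilon_B$. The right side is $1/n$ times the total corruption in the replays. Therefore

$$
\bar\omega:=\frac1K\sum_{i=1}^K\omega_i\le36\sqrt d\,\Big(\frac{C_L}{nK}+\zeta\Big). \tag{9}
$$

Finally, write $u_i=v(f^i)-V(\pi^i)$ and $\mathrm{gap}_i=V^*-V(\pi^i)\ge0$.

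### C.1 Auxiliary lemmas

**Lemma 8 (Accuracy of the Estimates).** *With probability at least $1-\delta/2$, the following hold in every epoch and every round $i$.*

*(a) Every test at scale $\sigma$ has $|\hat u-u_i|\le\sigma+a_i$.*

*(b) For all $f$, $h$ and $w\in\mathbb R^{i-1}$ with $\|w\|_0\le d$, the estimates used in round $i$ satisfy*

$$\Big|\sum_{j<i}w_j\big(\hat e_{j,h}(f)-e_h(\pi^j,f)\big)\Big|\le3\epsilon_i\|w\|_1+\tfrac14\|w\|_\sigma .$$

*Proof.* We start with (b). Fix the epoch, the round $i$, the step $h$, the pair $(f_h,f_{h+1})$, and a nonempty set $J\subseteq\{1,\dots,i-1\}$ with $|J|\le d$. For $j\in B\in\mathcal D_{i-1}$, let $\bar e_j$ be the average of $\mathbb E_{M_t,\pi^j}[y_h(f)]$ over the replay of $B$. By Lemma 2(c),

$$|\bar e_j-e_h(\pi^j,f)|\le3\epsilon_i.$$

Let $\nu_j=(\hat e_{j,h}(f)-\bar e_j)/\sigma_j$ for $j\in J$. By Cauchy–Schwarz, it suffices to show that $\|\nu\|_2\le1/4$.

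Fix a unit vector $\alpha\in\mathbb R^J$. For an episode $t$ in the replay of a block $B\in\mathcal D_{i-1}$, set

$$Y_t=\sum_{j\in J\cap B}\frac{\alpha_j\,\mathbf 1\{t\text{ draws }j\}\,y_{t,h}(f)}{nq_j\sigma_j}.$$

Set $Y_t=0$ in all other episodes. The quantities $\pi^j,q_j,\sigma_j$ are fixed before the replay, and $M_t$ is fixed before the draw. Hence $\sum_t(Y_t-\mathbb E_tY_t)=\langle\alpha,\nu\rangle$.

At most one index is drawn in each episode, and $nq_j\sigma_j^2=n_0$. It follows that

$$|Y_t|\le\frac2{n_0},\qquad\sum_t\mathbb E_tY_t^2\le\sum_{j\in J}\frac{4\alpha_j^2}{nq_j\sigma_j^2}=\frac4{n_0}.$$

By (5) with $\eta=n_0/64$, with probability at least $1-e^{-\iota}$,

$$\langle\alpha,\nu\rangle\le\frac1{16}+\frac{64\iota}{n_0}\le\frac18 .$$

The unit sphere of $\mathbb R^J$ has a $\frac12$-net of at most $5^d$ points. If the bound holds on this net, then $\|\nu\|_2\le1/4$.

For (a), apply the same calculation to $\pm\mathbf 1\{t\text{ draws }\pi^i\}R_t/(nq\sigma)$, where $R_t\in[0,1]$ is the total reward of episode $t$. The sampling error is at most $\sigma/8$. By Lemma 2(b), the bias is at most $a_i$.

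We have used (5) at most $\Lambda K\big(HN^2(5K)^d+2(\Lambda+1)\big)\le K^2N^2(5K)^d$ times. A union bound finishes the proof. ∎

**Lemma 9 (Progress within an Epoch).** *On the event of Lemma 8:*

*(a) every round has $\mathrm{gap}_i\le10H\sigma_i+8H\omega_i$;*

*(b) at most $K/4$ rounds of the epoch have both $\sigma_i>\Delta$ and $\omega_i\le\sigma_i$.*

*Proof.* Since $|e_h(\pi,f^*)|\le2\zeta$ for every $\pi$, Lemma 8(b) gives $\rho_i(f^*)\le b_i$. Also $v(f^*)\ge V^*-\zeta\ge V^*-\lambda b_i$. The model step therefore ensures $v(f^i)-\lambda\rho_i(f^i)\ge V^*-2\lambda b_i$. Subtracting $V(\pi^i)$ and rearranging,

$$
\mathrm{gap}_i+\lambda\rho_i(f^i)\le u_i+2\lambda b_i. \tag{10}
$$

If $\sigma_i<1$, the test at scale $2\sigma_i$ did not stop, so Lemma 8(a) gives

$$
u_i\le8H\sigma_i+2\sigma_i+a_i\le10H\sigma_i+a_i. \tag{11}
$$

If $\sigma_i=1$, then (11) holds because $u_i\le1$. Part (a) follows from (10), (11) and $a_i+88H\sqrt d\,b_i\le8H\omega_i$.

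For (b), consider a round with $\sigma:=\sigma_i>\Delta$ and $\omega_i\le\sigma$. Then $a_i\le\sigma$ and $b_i\le\sigma/(12\sqrt d)$. The test stopped because $\hat u>4H\sigma$, so $u_i>2H\sigma$. By (2), some step $h$ satisfies

$$
e_h(\pi^i,f^i)>\sigma. \tag{12}
$$

Give the round the label $(h,\sigma)$ for one such $h$.

Next, (11) gives $u_i\le11H\sigma$. Since $\mathrm{gap}_i\ge0$, inequality (10) implies

$$\rho_i(f^i)+b_i\le\frac{11H\sigma}\lambda+3b_i\le\frac\sigma{2\sqrt d}.$$

Let $J$ be any set of at most $d$ earlier rounds of scale $\sigma$, and let $w$ be a Euclidean unit vector supported on $J$. Then $\|w\|_1\le\sqrt d$ and $\|w\|_\sigma=\sigma$. The expression maximized in (4) is positively homogeneous in $w$, so (4) and Lemma 8(b) give

$$
\sum_{j\in J}w_je_h(\pi^j,f^i)\le\big(\rho_i(f^i)+b_i\big)\|w\|_1+\tfrac12\|w\|_\sigma\le\sigma .
$$

Maximizing over $w$ yields

$$
\sum_{j\in J}e_h(\pi^j,f^i)^2\le\sigma^2. \tag{13}
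$$

If more than $d$ rounds shared a label, the first $d+1$ of them would satisfy (3), by (12) and (13). This contradicts $d\ge d_{\rm pol}$. There are $HL$ possible labels, so at most $HLd\le K/4$ rounds are labeled. ∎

### C.2 Proof of Theorem 4

Work on the event of Lemma 8. We bound the sum of the conditional expected regrets $\mathbb E_t[V^*-V(\pi_t)]$. By Azuma's inequality, $\mathrm{Regret}_T$ exceeds this sum by at most $\sqrt{2T\ln(2/\delta)}$, with probability at least $1-\delta/2$.

**Policies on the list.** Within an epoch, the probabilities of drawing $\pi^i$ sum to at most $\frac43nq_i$ over the tests. Over the replays, they sum to at most $(1+\log_2K)nq_i$. The total is at most $\Gamma nq_i$. Since $q_i\le1$ and $q_i\sigma_i\le\Delta$, Lemma 9(a) bounds the contribution of these draws by

$$
\Gamma n\sum_iq_i\,\mathrm{gap}_i\le\Gamma nKH(10\Delta+8\bar\omega). \tag{14}
$$

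**The fallback policy.** Let $I$ be the set of $K/2$ rounds selected at the end of the epoch, and let $\sigma^*=\max_{i\in I}\sigma_i$.

Suppose that $\sigma^*>\Delta$. The $K/2$ rounds outside $I$ all have $\sigma_i\ge\sigma^*$. By Lemma 9(b), at least $K/4$ of them have $\omega_i>\sigma_i\ge\sigma^*$, so $\bar\omega\ge\sigma^*/4$. In every case, therefore, $\sigma^*\le\Delta+4\bar\omega$.

By Lemma 9(a), the new fallback policy has suboptimality

$$\frac2K\sum_{i\in I}\mathrm{gap}_i\le10H\sigma^*+16H\bar\omega\le H(10\Delta+56\bar\omega).$$

The next epoch has at most $4\Gamma nK$ episodes, so this policy contributes at most

$$
\Gamma nKH(40\Delta+224\bar\omega). \tag{15}
$$

The arbitrary fallback of the first epoch contributes at most $4\Gamma n_0K\le4\Gamma\sqrt{n_0KT}$.

**Summing over epochs.** By (8) and (9), with $n$, $\Delta$ and $\bar\omega$ taken in epoch $L$,

$$
\sum_{L\le L^*}nK\Delta\le2n_0K2^{L^*}\le4\sqrt{n_0KT},
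\qquad
\sum_{L\le L^*}nK\bar\omega\le36\sqrt d\,(C+6\zeta T).
$$

Adding (14) and (15) over all epochs gives

$$\mathrm{Regret}_T=O\Big(\Gamma H\big(\sqrt{n_0KT}+\sqrt d\,(C+\zeta T)\big)\Big).$$

Substituting $\Gamma=O(\log T)$, $K\le8Hd\Lambda$ and $n_0=O(\iota)$ proves the theorem. ∎

## Appendix D Lower Bound and Limitations

### D.1 Proof of Proposition 6

Let $\epsilon=\sqrt{8\ln(2T)/p}\le1/2$. By Hoeffding's inequality and a union bound, there are unit vectors $x_1,\dots,x_{2T}\in\{\pm p^{-1/2}\}^p$ with $|\langle x_j,x_k\rangle|\le\epsilon$ for all $j\ne k$.

In instance $k$, arm $j$ has Bernoulli rewards with mean $(1+\langle x_j,x_k\rangle)/2$. Let $\mathcal F$ consist of these $2T$ mean functions. The Bellman errors factor through $\mathbb R^p$ with bounded norms, so $d_{\rm pol}=O(p\log T)$, as in Corollary 5.

During the first $m$ episodes, the adversary gives every arm other than $k$ the mean $1/2$. This costs $C\le\epsilon m/2$. Until arm $k$ is pulled, the observations in these episodes have the same law as when all means are $1/2$.

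Hence, for some $k$, arm $k$ is pulled in the first $m$ episodes with probability at most $m/(2T)\le1/2$. Every other arm has gap at least $1/4$, so the expected regret is at least $m/8$. ∎

### D.2 Limitations

Like GOLF and OLIVE, both algorithms optimize over $\mathcal F$, and we do not claim that they are computationally efficient. Definition 1 is the Q-type dimension, for which GOLF has $\sqrt T$ regret. We do not treat the V-type variant.

Theorem 4 requires a fixed initial state and an upper bound on $d_{\rm pol}$. For $d_{\rm pt}$, or for adversarial initial states, we obtain only the coefficient $d$ of Section 4. We do not know whether the coefficient $\sqrt d$ can be combined with the leading term $\sqrt{dT\log N}$ when $\log N\ll d$. The optimal dependence on $H$ is also open.
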